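# A QUASI-POLYNOMIAL SMOOTHED BOUND FOR AN EXTERIOR POINT SIMPLEX ALGORITHM WITH LOCAL CHOICE RULES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyze the exterior point algorithm of Dosios and Paparrizos on $\min\{c^Tx: Ax\le b,\ x\ge0\}$, with $m$ rows, $n$ variables and $c>0$, started from the slack basis. The rows of $(A,b)$ have norm at most one and are perturbed by Gaussian noise of standard deviation $\sigma\le1$. Suppose the distinguished row is chosen by a local rule, which scores each infeasible row without using the data of the others. Then the expected number of pivots is at most $((m+n)/\sigma)^{O(\log(1+\min(m,n)))}$, times a factor quadratic in the spread of the costs. The least index, largest infeasibility and steepest edge rules are local. For unrestricted choices the bound fails: some instances admit $2^{n^{\Omega(1)}}$ pivots with high probability under inverse polynomial noise.

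**Keywords:** Simplex method, linear programming, exterior point algorithms, smoothed analysis, shadow bounds.

## 1. INTRODUCTION

The algorithm of (Dosios and Paparrizos, 1994) starts from a dual feasible basis and repairs one violated constraint at a time. It keeps every constraint that becomes satisfied on the way, and it passes through bases that are neither primal nor dual feasible. It is the dual counterpart of the monotonic build-up simplex algorithm (Anstreicher and Terlaky, 1994). Dosios and Paparrizos proved finiteness under nondegeneracy and reported encouraging experiments on dense random problems. The worst case is exponential, as the example of (Goldfarb, 1994) shows. The natural question is whether the algorithm is provably efficient on random or slightly perturbed data. We know of no earlier bound of either kind for it.

Such bounds are known for parametric simplex methods. Average case results appear in (Borgwardt, 1987) and (Adler, Karp and Shamir, 1987). Polynomial smoothed complexity was proved in (Spielman and Teng, 2004) and sharpened in, among others, (Dadush and Huiberts, 2020) and (Bach and Huiberts, 2025). These analyses count the vertices of a planar projection, or shadow, of a polyhedron whose list of constraints is chosen independently of the noise. The exterior point algorithm also follows shadows. Its list of constraints, however, is determined by the whole earlier run, and the next constraint may be chosen by inspecting the perturbed tableau.

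We show that this dependence can be controlled when the infeasible rows are scored one by one. For problems in inequality form with positive costs and Gaussian noise in $A$ and $b$, Theorem 1 gives a quasi-polynomial bound for every such rule. It covers the rule of largest infeasibility, which is Dantzig's pricing in dual form, and the steepest edge rule. Theorem 2 shows that some restriction on the rule is necessary: with the arbitrary choice allowed in the original description, the algorithm can take $2^{n^{\Omega(1)}}$ pivots in spite of inverse polynomial noise. We do not obtain a polynomial bound for local rules, and that question remains open.

The upper bound rests on one observation. If the $r$ most recently admitted rows of a basis are deleted from the problem, the run is unchanged until the first of them would have been admitted. These rows can therefore be treated as independent of the older ones, at the price of about $m^r$ choices. We show that they damage the conditioning of the basis with probability small enough to pay this price, and we apply this at dyadic values of $r$.

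A dyadic union bound of this kind was used for Gaussian elimination with partial pivoting in (Sankar, 2004); see (Huang and Tikhomirov, 2024) and (Urschel, 2026) for improvements in that setting. The additional difficulty here is that optimality makes the older rows of the basis depend on the newer ones. Counting vertices by their angles and widening an angle by shifting the multipliers are ideas from the smoothed analyses above and from (Bach, Black, Huiberts and Kafer, 2025). The lower bound uses a second moment argument in the spirit of (Karmarkar, Karp, Lueker and Odlyzko, 1986).

Section 2 describes the algorithm and states the two theorems, which are proved in Sections 3 and 4. The last section treats the uniform random problems used by Dosios and Paparrizos.

## 2. THE ALGORITHM AND THE MODEL

Consider the problem

$$\min\ c^Tx,\qquad Ax+s=b,\qquad x\ge0,\ s\ge0, \tag{LP}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_i$ and $c>0$. A tableau expresses each basic variable and the objective in terms of the nonbasic variables:

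$$v_i=\beta_i-\sum_l\alpha_{il}v_l,\qquad z=z_0+\sum_l d_lv_l .$$

Arithmetic is exact and ties are broken by least index.

**Step 0.** (*Initialization*). Take the slack basis.

**Step 1.** (*Distinguished row*). If all $\beta_i\ge0$, STOP; the solution is optimal. Otherwise choose $k$ with $\beta_k<0$.

**Step 2.** (*Entering variable*). If all $\alpha_{kl}\ge0$, STOP; the problem is infeasible. Otherwise choose $l$ with $\alpha_{kl}<0$ minimizing $d_l/(-\alpha_{kl})$.

**Step 3.** (*Pivot*). Increase $v_l$ until $v_k$ or a nonnegative basic variable reaches zero, and exchange that variable with $v_l$. If it is $v_k$, go to Step 1. Otherwise go to Step 2.

A nonnegative variable never becomes negative. Hence the distinguished variable is always a slack $s_k$, and each row is distinguished at most once. The pivots made while row $k$ is distinguished form *subproblem* $k$. A row is *admitted* from the first moment at which its slack is nonnegative or it is distinguished.

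A rule for Step 1 is *local* if it gives each infeasible row a score and chooses the highest. The score of row $i$ may be any measurable function of $i$, $(a_i,b_i)$, $c$, the data of the admitted rows, the bases visited so far, and random numbers drawn independently of the data. In particular it may use the row of $s_i$ in the current tableau. The least index, largest infeasibility, steepest edge and uniformly random rules are all local.

In the *smoothed model*, $c>0$ is fixed and the vectors $g_i=(-b_i,a_i)\in\mathbb R^{n+1}$ are independent Gaussians. Their means have norm at most one, and their covariance is $\sigma^2I$ with $0<\sigma\le1$. Put $\mu=\min(m,n)$. Let $\gamma$ be the fourth smallest component of $c$ divided by the largest, with $\gamma=1$ if $n<4$. The letter $C$ denotes absolute constants.

**THEOREM 1.** In the smoothed model, under every local rule, the expected number of pivots is at most

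$$\gamma^{-2}\Big(\frac{m+n}{\sigma}\Big)^{C\log(\mu+1)} .$$

**THEOREM 2.** For infinitely many $n$ there is an instance of the smoothed model, with $m=n+1$, $\sigma\ge n^{-C}$ and $\gamma\ge1/n$, that has the following property. With probability tending to one, some sequence of choices in Step 1 leads to at least $2^{n^{1/C}}$ pivots.

Both proofs use a parametric form of Lemma 3 of (Dosios and Paparrizos, 1994).

**LEMMA 3.** At every pivot of subproblem $k$, the minimum ratio $\lambda$ of Step 2 is nonnegative, and it is the largest number for which all reduced costs $d_l+\lambda\alpha_{kl}$ of $z-\lambda s_k$ are nonnegative. The basis that ends the subproblem is dual feasible.

PROOF. At the start these reduced costs are nonnegative for the parameter value zero. If they are nonnegative for some parameter value, they remain so up to the minimum ratio, and no further. At that value the entering variable has reduced cost zero, so the pivot preserves nonnegativity. If $s_k$ leaves the basis, adding $\lambda s_k$ gives nonnegative reduced costs for $z$. ∎

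## 3. THE UPPER BOUND

Number the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$, and represent $x$ by $\xi=(1,x)$. Put $g_{m+l}=-e_l$ for $l=1,\dots,n$, so that every constraint reads $g_i^T\xi\le0$. We call $1,\dots,m$ the *random indices* and the others the *sign indices*. For an index set $F$, write $g_F$ for the corresponding family or matrix of rows. Almost surely any $n+1$ of the vectors $e_0,g_1,\dots,g_{m+n}$ are independent, and we assume this throughout.

A *consistent ordering* assigns to each $M\subseteq[m]$ a permutation $\pi(M)$ of $M$, depending measurably on $g_M$ only, with the following property:

> An initial segment of $\pi(M)$ that avoids a set $J\subseteq M$ is also an initial segment of $\pi(M\setminus J)$.

Fix a three-dimensional subspace $W$ containing $e_0$. Let $\kappa$ be the minimum of $|w_{\{0\}\cup Z}|$ over unit vectors $w\in W$ and four-element sets $Z\subseteq[n]$.

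Let $J$ be a sequence of $r$ distinct random indices, and let $F$ be a set of $n-r$ other indices. Let $\xi$ be the point with $\xi_0=1$ orthogonal to $g_{F\cup J}$. Put

$$H=\xi^\perp=\operatorname{span}g_{F\cup J},\qquad E=W\cap H .$$

Then $\dim E=2$, because $e_0\notin H$. For $w\in E$, define $y(w)$ by $w=\sum_{i\in F\cup J}y_i(w)g_i$.

Let $S(J,F)$ consist of the sign indices together with the shortest initial segment of $\pi([m]\setminus J)$ that contains all random indices of $F$. We call $(J,F)$ a *shadow pair of order* $r$ if

(a) $g_i^T\xi\le0$ for all $i\in S(J,F)$, and

(b) $y_F(w)\ge0$ for some nonzero $w\in E$.

Thus the rows of $J$ act as equations, and the ordering is computed without them. Let $N_r$ be the expected number of shadow pairs of order $r$.

**THEOREM 4.** If $\mu\ge4$ and $\kappa>0$, then every consistent ordering satisfies

$$N_0\le\kappa^{-2}\Big(\frac{m+n}{\sigma}\Big)^{C\log\mu}.$$

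We first derive Theorem 1 from this bound.

PROOF OF THEOREM 1. By nondegeneracy $s_k$ increases strictly during subproblem $k$, so no basis is repeated in it. There are at most $\sum_{p\le\mu}(mn)^p$ bases, which settles the case $\mu\le4$.

Let $\mu\ge5$. Fix $k$, and condition on $g_k$ and on the random numbers of the rule. For $M\subseteq[m]\setminus\{k\}$, run the algorithm on the rows $M\cup\{k\}$ and let $\pi(M)$ list $M$ in order of admission. Rows that become feasible in the same tableau are listed by index, ahead of a row distinguished in that tableau. Rows never admitted come last, by index.

A row that has not been admitted takes no part in Steps 2 and 3, and it does not affect the score of another row. Deleting a set $J$ of rows therefore leaves the run unchanged up to the first admission of a member of $J$, or to the end if there is none. Hence $\pi$ is consistent.

Put $W=\operatorname{span}\{e_0,(0,c),(0,a_k)\}$. At a pivot of subproblem $k$, let $F$ index the constraints whose variables are nonbasic. Its random indices have been admitted, and every admitted row other than $k$ is satisfied. This gives (a) for $(\varnothing,F)$. By Lemma 3, there are $y_i\ge0$ and a scalar $t$ with

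$$\sum_{i\in F}y_ig_i=te_0-(0,c+\lambda a_k).$$

This vector lies in $W$ and is almost surely nonzero, which gives (b). Theorem 4, applied to the other $m-1$ rows, now bounds the conditional expected length of subproblem $k$.

It remains to average $\kappa^{-2}$ over $a=a_k$. Normalize $\max_lc_l=1$. For $|Z|=4$, let $h_Z$ be the distance from $a_Z$ to the line through $c_Z$. Take a unit vector $w=(w_0,\ uc+u'a)$ and put $\theta=|w_{\{0\}\cup Z}|$. Then $|u'|\le\theta/h_Z$ and $\gamma|u|\le\theta+|u'||a|$. Consequently

$$1\le\theta\,(1+|a|/h_Z)(1+\sqrt n/\gamma).$$

The number $h_Z$ is the norm of a three-dimensional Gaussian projection of $a$, so $\mathbb E\,h_Z^{-2}\le\sigma^{-2}$. The complementary projection is independent of it. Hence $\mathbb E(|a|^2/h_Z^2)\le1+(n+1)/\sigma^2$. Summing over $Z$ gives

$$\mathbb E\,\kappa^{-2}\le Cn^6\sigma^{-2}\gamma^{-2}.$$

Summing over $k$ completes the proof. ∎

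For the proof of Theorem 4, let $G$ be the matrix of all $m+n$ rows, and put $\Lambda=6\sqrt{m+n}$. The standard tail bound for the norm of a Gaussian matrix gives

$$\Pr(\|G\|>\Lambda)\le2^{-m-n}. \tag{1}$$

The main estimate is the next lemma. Its probabilities are conditional on the shadow property, however unlikely that property may be.

**LEMMA 5.** Assume $\kappa>0$. Fix $J$ and $F$ with $|J|=r\ge4$, and let $\mathcal E$ be the event that $(J,F)$ is a shadow pair. Suppose $\Pr(\mathcal E)>0$.

(i) Given $\mathcal E$, with probability at least $7/8$ we have $|y_J(w)|\le100|w|/\sigma$ for all $w\in E$.

(ii) Let $4\le\rho<r$, and let $I$ consist of the first $r-\rho$ terms of $J$. For $j\in I$ put

$$\Delta_j=\operatorname{dist}\big(g_j,\ E+\operatorname{span}g_{(F\cup I)\setminus\{j\}}\big).$$

Then, for every $\delta>0$,

$$\Pr\big(\|G\|\le\Lambda,\ \Delta_j\le\delta^2/\Lambda\ \big|\ \mathcal E\big)\le2(\delta/\sigma)^{\rho-2}.$$

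We show how the lemma implies Theorem 4 and prove it afterwards.

PROOF OF THEOREM 4. The proof has four parts.

*Part 1. Raising the order.* Let $(J,F)$ be a shadow pair of order $r$. Let $I$ be the sequence of the last $h$ random indices of $F$ in the order $\pi([m]\setminus J)$. The initial segment preceding the first member of $I$ avoids $I$. By consistency, it is also an initial segment of $\pi([m]\setminus(I\cup J))$. Hence

$$S(IJ,F\setminus I)\subseteq S(J,F),$$

where $IJ$ denotes concatenation. So $(IJ,F\setminus I)$ is a shadow pair of order $r+h$, with the same $\xi$ and $E$. For given $r$ and $h$ this map is injective. In particular, counting separately the bases with fewer than four random indices,

$$N_0\le N_4+4(mn)^3. \tag{2}$$

From now on, fix $r\in\{4,\dots,\mu\}$ maximizing $N_r/m^r$. Then

$$N_{r'}\le m^{r'-r}N_r\qquad(r\le r'\le\mu). \tag{3}$$

*Part 2. Most pairs are well conditioned.* Put $\delta=\sigma m^{-8}$ and $\varepsilon=\delta^2/\Lambda$. Take a shadow pair $(J,F)$ of order $r$ with $p$ random indices in $F\cup J$. Define $r_0=r$ and $r_{i+1}=\min(2r_i,p)$ until $r_t=p$. Then $t\le\log_2\mu$.

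Let $(J_i,F_i)$ be the image of order $r_i$ given by Part 1. Thus $J_{i+1}=I_iJ_i$ and $F_i=F_{i+1}\cup I_i$. Say that the pair *fails at stage* $i$ if, in the pair $(J_{i+1},F_{i+1})$, some $j\in I_i$ has $\Delta_j\le\varepsilon$.

For $\rho=r_i$ there are at most $\rho$ possible values of $r_{i+1}$, and $I_i$ has at most $\rho$ members. By injectivity, Lemma 5(ii) and (3), the expected number of pairs that fail at some stage while $\|G\|\le\Lambda$ is at most

$$\sum_{\rho=r,2r,4r,\dots}2\rho^2m^{-8(\rho-2)}m^{2\rho}N_r\le\sum_{\rho\ge4}2\rho^2m^{-2\rho}N_r\le N_r/8. \tag{4}$$

Suppose that $\|G\|\le\Lambda$ and no stage fails. We claim that

$$\operatorname{dist}(u^Tg_F,E)\ge\tau|u|\quad\text{for all }u\in\mathbb R^F,\qquad \tau=\frac\kappa2\Big(\frac{\varepsilon}{3\Lambda\sqrt m}\Big)^{\log_2\mu}. \tag{5}$$

The set $F_t$ contains only sign indices and leaves at least four of the coordinates $1,\dots,n$ unused. For a unit vector $u$ and $w\in E$, the number $\theta=|u^Tg_{F_t}-w|$ therefore satisfies $\theta\ge\kappa|w|\ge\kappa(1-\theta)$. So the inequality in (5) holds for $F_t$ with constant $\kappa/2$.

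Assume that it holds for $F_{i+1}$ with a constant $\tau'\le1$. Split $u\in\mathbb R^{F_i}$ into $u'$ on $F_{i+1}$ and $u''$ on $I_i$, and put $\theta=\operatorname{dist}(u^Tg_{F_i},E)$. For $j\in I_i$ we have $|u_j|\Delta_j\le\theta$. Hence

$$|u''|\le\sqrt m\,\theta/\varepsilon,\qquad \tau'|u'|\le\theta+\Lambda|u''|.$$

Thus $|u|\le3\Lambda\sqrt m\,\theta/(\tau'\varepsilon)$, and (5) follows by induction.

Call a shadow pair of order $r$ *good* if $\|G\|\le\Lambda$ and both (5) and the conclusion of Lemma 5(i) hold. There are at most $m^r2^{m+n}$ candidate pairs. By (1), (4) and Lemma 5(i), the expected number of good pairs is at least

$$N_r/2-m^r. \tag{6}$$

*Part 3. Widening the arc.* The *arc* of a pair is the set of unit vectors $w\in E$ with $y_i(w)>0$ for all $i\in F$. Put

$$K=\frac{100}{\sigma},\qquad \eta=\frac{\sigma^2}{3\Lambda^2\sqrt n},\qquad \ell=\frac{\eta\tau^2}{4\Lambda^3K\sqrt m}.$$

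Call a pair *wide* if it satisfies (a) and its arc has length at least $\ell$.

For a good pair, (5) gives $\tau|y_F(v)|\le\Lambda|y_J(v)|$ for all $v\in E$. Choose a unit vector $w\in E$ with $y_F(w)\ge0$. Since

$$1\le\Lambda(|y_F(w)|+|y_J(w)|)\le2\Lambda^2|y_J(w)|/\tau,$$

there are $j\in J$ and a sign $\chi$ with $\chi y_j(w)\ge\tau/(2\Lambda^2\sqrt m)$. Replace $g_j$ by

$$g_j-\chi\eta\sum_{i\in F}g_i. \tag{7}$$

This leaves $\xi$, $E$ and $S(J,F)$ unchanged. For $i\in F$, the new coefficients are $y_i'(v)=y_i(v)+\chi\eta y_j(v)$. They satisfy

$$y_i'(w)\ge\frac{\eta\tau}{2\Lambda^2\sqrt m},\qquad |y_i'(v)|\le\frac{2\Lambda K}{\tau}|v|\quad(v\in E).$$

The new arc therefore contains every unit vector of $E$ at distance less than $\ell$ from $w$. So the pair has become wide.

For fixed $J,F,j,\chi$ and fixed rows other than $g_j$, the map (7) is a translation of length at most $\eta\Lambda\sqrt n$. The vector $g_j$ lies within $2\Lambda$ of its mean, so the translation lowers its Gaussian density by a factor of at most $e$. Summing over $j$ and $\chi$,

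$$\Pr((J,F)\text{ is good})\le2er\,\Pr((J,F)\text{ is wide}). \tag{8}$$

*Part 4. Counting wide pairs.* Fix $J$ and one of the at most $m+1$ possible sets $S=S(J,F)$. Consider the convex cone

$$\mathcal K=W\cap(\operatorname{cone}g_S+\operatorname{span}g_J).$$

For a pair satisfying (a), the function $w\mapsto w^T\xi$ is nonpositive on $\mathcal K$ and vanishes on the arc. It does not vanish on all of $W$, since $e_0^T\xi=1$. Hence the arc lies on the boundary of $\mathcal K$ in $W$. This boundary meets the unit sphere in a set of length at most $2\pi$.

The arcs are disjoint. Indeed, suppose $w$ belongs to the arcs of two such pairs, with points $\xi$ and $\xi'$. Then

$$0=w^T\xi'=\sum_{i\in F}y_i(w)\,g_i^T\xi'.$$

Every term is nonpositive and every $y_i(w)$ is positive. Thus $\xi'=\xi$, and the pairs coincide by general position.

There are consequently at most $2\pi(m+1)m^r/\ell$ wide pairs of order $r$. By (6), (8) and the choice of $r$,

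$$\frac{N_4}{m^4}\le\frac{N_r}{m^r}\le2+\frac{8\pi e\,m(m+1)}{\ell}.$$

Since $1/\ell\le\kappa^{-2}((m+n)/\sigma)^{C\log\mu}$, the theorem follows from (2). ∎

We turn to Lemma 5. Call a random square matrix $T$ *tilted, with exponent* $\nu\ge0$, if its density is proportional to

$$|\det T|^\nu\exp\big(-\|T-M\|_{\rm Fr}^2/2\sigma^2\big)$$

for some fixed matrix $M$. Multiplication by a fixed orthogonal matrix preserves this form.

We use the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1). Write a $p\times p'$ matrix, $p\le p'$, as its row space together with the $p\times p$ matrix $T$ of coordinates in an orthonormal basis of that space. The formula says that Lebesgue measure becomes a constant times the product of the invariant measure on row spaces and $|\det T|^{p'-p}\,dT$. In particular, a matrix of independent Gaussian entries of variance $\sigma^2$, conditioned on its row space, has a tilted coordinate matrix with exponent $p'-p$.

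**LEMMA 6.** Let $T$ be tilted.

(i) Let $t$ be a row of $T$, and let $U$ be a subspace determined by the other rows, of codimension at least $\rho-1$, where $\rho\ge3$. Then $\Pr(\operatorname{dist}(t,U)\le\delta)\le(\delta/\sigma)^{\rho-2}$.

(ii) If $T$ is $2\times2$ with exponent one, its smallest singular value is at least $\sigma/100$ with probability at least $7/8$.

PROOF. Condition on the other rows, and let $u$ be a unit normal to their span. The density of $t$ is a Gaussian density times a power of $|t^Tu|$. Its projection on $U^\perp\cap u^\perp$ is therefore Gaussian, of dimension at least $\rho-2$. Bounding the density by its maximum proves (i).

For (ii), scale to $\sigma=1$. The density of $t^Tu$ is $f(x)\propto|x|e^{-(x-x_0)^2/2}$, and we may take $x_0\ge0$. It is maximized at a point $x^*\ge1$, and $(\log f)''\ge-2$ on $[x^*,\infty)$. Thus $f(x^*+h)\ge f(x^*)e^{-h^2}$ for $h\ge0$. Integration gives $f\le2$.

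If the smallest singular value is less than $1/100$, one of the two rows lies within $\sqrt2/100$ of the line spanned by the other. This has probability at most $8\sqrt2/100<1/8$. ∎

PROOF OF LEMMA 5. Condition throughout on the rows outside $J$. This fixes $g_F$ and $S(J,F)$. Since $\kappa>0$, the sign rows of $F$ span a space that meets $W$ only in zero. Since $|F|\le n-4$, almost surely the same is true of all of $g_F$. Write $X=g_J$. We condition further in two different ways, each of which determines $\mathcal E$.

*First conditioning.* Condition on $V=\operatorname{span}g_J$. This determines $H$ and $E$. It also determines $\mathcal E$, because (b) says that $E$ meets $\operatorname{cone}g_F+V$ in a nonzero vector. The space

$$V_0=V\cap(E+\operatorname{span}g_F)$$

is determined as well, and has dimension two.

The coordinate matrix of $X$ in $V$ is tilted. For $j\in I$ put

$$\Delta_j'=\operatorname{dist}\big(g_j,\ V_0+\operatorname{span}g_{I\setminus\{j\}}\big).$$

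The subspace on the right has codimension at least $\rho-1$ in $V$. By Lemma 6(i),

$$\Pr(\Delta_j'\le\delta\mid\mathcal E)\le(\delta/\sigma)^{\rho-2}. \tag{9}$$

*Second conditioning.* Start again, and condition on $H$. Apply the Blaschke–Petkantschin formula to the components of the rows of $X$ orthogonal to $g_F$, which form an $r\times(r+1)$ Gaussian matrix. It follows that $X$, in coordinates of $H$, has a Gaussian density multiplied by $|\det g_{F\cup J}|$, up to normalization.

Decompose $H$ orthogonally as $E\oplus H_1\oplus H_2$, where $E\oplus H_1=E+\operatorname{span}g_F$. The three dimensions are $2$, $n-r$ and $r-2$. In these coordinates write

$$g_F=(\Phi_0,\Phi_1,0),\qquad X=(X_0,X_1,X_2).$$

The square matrix $\Phi_1$ is invertible. Let $(Y,Q)$ be an orthogonal matrix, chosen as a function of the column space of $X_2$, such that the $r-2$ columns of $Q$ span that space. Put

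$$R=Y^T(X_0-X_1\Phi_1^{-1}\Phi_0),\qquad T=Q^TX_2 .$$

Row elimination gives

$$|\det g_{F\cup J}|=|\det\Phi_1|\,|\det R|\,|\det T|.$$

Now condition also on $X_1$ and on the column space of $X_2$. By this factorization, $R$ is tilted with exponent one. By the Blaschke–Petkantschin formula for $X_2^T$, the matrix $T$ is tilted with exponent three.

A combination $y_F^Tg_F+y_J^TX$ lies in $E$ exactly when, for some $u\in\mathbb R^2$,

$$y_J=Yu,\qquad y_F^T=-y_J^TX_1\Phi_1^{-1}.$$

Its value is then $u^TR$. The displayed equations involve neither $R$ nor $T$, so the conditioning determines $\mathcal E$. Since $|y_J|=|u|$, part (i) follows from Lemma 6(ii).

For part (ii), let $q_i$ be the rows of $Q$. Put $U=\operatorname{span}\{q_i:i\in I\setminus\{j\}\}$ and $p_j=\operatorname{dist}(q_j,U)$. Let $u$ be a unit row vector orthogonal to $U$ such that $q_j\in p_ju+U$. The rows of $X_2$ are $q_iT$, so

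$$\Delta_j=p_j\Delta_j'',\qquad \Delta_j''=\operatorname{dist}(uT,UT).$$

Multiply $T$ on the left by an orthogonal matrix whose rows include $u$ and a basis of $U$. The space $UT$ has codimension at least $\rho-1$. Lemma 6(i) gives

$$\Pr(\Delta_j''\le\delta\mid\mathcal E)\le(\delta/\sigma)^{\rho-2}. \tag{10}$$

Finally we bound $p_j$. There is a vector $\zeta\in\mathbb R^J$, supported on $I$, with $\zeta_j=1$ and $|\zeta^TQ|=p_j$. Its projection $\zeta'=YY^T\zeta$ satisfies $|\zeta-\zeta'|=p_j$ and $\zeta'^TX\in V_0$. Therefore

$$\Delta_j'\le|(\zeta-\zeta')^TX|\le\|X\|\,p_j .$$

When $\|G\|\le\Lambda$, it follows that $\Delta_j\ge\Delta_j'\Delta_j''/\Lambda$. Part (ii) now follows from (9) and (10). ∎

## 4. THE LOWER BOUND

The idea is to let the earlier subproblems select rows whose noise adds up to a small copy of a worst case example. We begin with that example.

**LEMMA 7.** For every $q\ge2$ there are data $(\hat A,\hat b,\hat c)$, with $q$ variables, $q+1$ rows and entries at most one in absolute value, and a positive number $\varepsilon_q\ge2^{-q^C}$, with $\varepsilon_q\le1$, such that the following holds for all data within $\varepsilon_q$ of them entrywise. The costs and the first $q$ right-hand sides are positive, and the last right-hand side is negative. The algorithm makes at least $2^{q-2}$ pivots without ties. During these pivots the variables, the parameter $\lambda$ and the reduced costs of Lemma 3 are at most $1/\varepsilon_q$ in absolute value.

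PROOF. Goldfarb's cube is a simple $q$-dimensional polytope with $2q$ facets, given by rational inequalities of size polynomial in $q$. Under a coordinate projection its $2^q$ vertices map to the distinct vertices of a polygon (Goldfarb, 1994; Amenta and Ziegler, 1999).

Choose two perpendicular integer directions in the plane, with entries of $O(q)$ bits, neither of them normal to an edge of the polygon. One of their four quadrants contains at least $2^{q-2}$ edge normals. This gives linear functions $f$ and $f'$ such that the minimizer of $f+\lambda f'$ traverses at least $2^{q-2}$ edges as $\lambda$ increases from zero. The optimal face is always a vertex or an edge.

Use as variables the slacks of the facets through the minimizer of $f$. Take $f$ as objective, the other facets as the first $q$ rows, and $f'\le\min f'-1$ as the last row. Scale the data to have entries at most one. By Lemma 3 the algorithm follows the edges just described.

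At each pivot the entering column has $\alpha_{kl}<0$, and all other reduced costs of Lemma 3 are positive. After the pivot, the distinguished variable is negative and the other basic variables are positive. These strict inequalities determine the pivots. They involve ratios of minors of rational data of polynomial size, so they persist, with the stated bounds, under perturbations of size $2^{-q^C}$. ∎

PROOF OF THEOREM 2. Let $q\to\infty$, and put

$$\varepsilon=\varepsilon_q,\qquad \eta=2^{-q}\varepsilon,\qquad N=(q+1)(q+2).$$

Choose an integer $D\ge q^2$, polynomially bounded in $q$, such that

$$2^D(\eta^2\varepsilon/3)^N\to\infty. \tag{11}$$

Choose a prime $P$ between $q^3D$ and $2q^3D$.

*The instance.* The variables are $u_1,\dots,u_q$, a variable $z_*$, and variables $z_{ptv}$ for $0\le p\le q$ and $t,v\in\mathbb F_P$. Their number $n$ is polynomial in $q$. Put $\omega=n^{-C_0}$ and $\sigma=\omega^2$, where $C_0$ is a large constant. The exponents written $O(1)$ below do not depend on $C_0$.

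With $u_0=0$ and $\bar u=u_1+\dots+u_q$, the *auxiliary rows* are

$$z_{ptv}\ge1+u_p,\qquad z_*\ge1-\bar u .$$

There are also $q+1$ *main rows*: $q$ copies of $\omega(z_*+\bar u-1)\le0$, and a last row $\omega(1-z_*-\bar u)\le0$. Thus $m=n+1$. The objective is

$$\omega\Big(\bar u+\sum z_{ptv}+(P+1)z_*-(q+2)P-1\Big).$$

Add independent $N(0,\sigma^2)$ noise to all coefficients and constants, including for the moment those of the objective. With probability $1-o(1)$ every noise term is at most $\sigma n$ in absolute value.

*A selection that cancels the noise.* For a polynomial $f$ over $\mathbb F_P$ of degree less than $D$, let $S_f$ consist of the auxiliary row of $z_*$ and the rows $(p,t,f(t))$ for all $p,t$. Make these rows tight and set the other $z$ variables to zero. This expresses $(1,u,z)$ as $K_f(1,u)$, for a matrix $K_f$ that depends only on the auxiliary rows.

Condition on the auxiliary rows, with their noise bounded as above. Then $K_f$ is within $\sigma n^{O(1)}$ of its noiseless value $\bar K_f$, for every $f$.

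Let $\Gamma$ be the matrix of the main rows and the objective. Then $R_f=\Gamma K_f$ is the $(q+2)\times(q+1)$ array of their coefficients after substitution. The noiseless $\Gamma$ annihilates $\bar K_f$, so the mean of $R_f$ has norm at most $\omega\sigma n^{O(1)}$.

Call $f$ *successful* if $R_f$ is entrywise within $\eta^2\varepsilon$ of the array with main rows $(-\eta^2\hat b_i,\ \eta\hat a_i)$ and objective $(0,\eta^2\hat c)$.

Let $L$ be the matrix of the map

$$(x_0,\dots,x_q)\mapsto(x_0,\ x_1-x_0,\dots,x_q-x_0),$$

which has determinant one. Put $M_f=K_fL/\sqrt P$. In the coordinates $z_{ptv}$, column $p$ of $\bar K_fL$ is the indicator of $\{(p,t,f(t)):t\in\mathbb F_P\}$. The remaining coordinates form a matrix of squared norm $O(q^2)$. Two distinct polynomials agree at fewer than $D$ points. Hence

$$\|M_f^TM_f-I\|=O(q^{-3}),\qquad \|M_f^TM_{f'}\|=O(q^{-3})\quad(f\ne f').$$

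The arrays $Z_f=R_fL/(\sigma\sqrt P)\in\mathbb R^N$ are therefore jointly Gaussian with means of norm $o(1)$. Any two of them have joint covariance within $O(q^{-3})=o(1/N)$ of the identity.

Success means that $Z_f$ lies in a fixed set, at distance $o(1)$ from the origin throughout, of volume $V\ge(\eta^2\varepsilon)^N$. Put $\theta=V(2\pi)^{-N/2}$. Uniformly, each polynomial succeeds with probability $(1+o(1))\theta$, and any two succeed together with probability $(1+o(1))\theta^2$. By (11), $P^D\theta\to\infty$. Chebyshev's inequality shows that a successful $f$ exists with probability $1-o(1)$.

*The run.* Take a successful $f$. Distinguish the rows of $S_f$ one after another, with the row of $z_*$ last. We claim that each of these subproblems takes one pivot, which exchanges the slack of the row with its own $z$ variable.

It suffices to check that, after each such exchange, all reduced costs are positive and all previously feasible basic variables are positive. The first property identifies the column in Step 2, and the second identifies the row in Step 3.

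Before the last exchange, the noiseless reduced costs and feasible basic variables are at least $\omega$, and the noiseless infeasible slacks are at most $-\omega$. The noise changes these numbers by at most $\sigma n^{O(1)}<\omega/2$. After the last exchange the same argument applies, except to the slacks of the main rows and the reduced costs of $u$. These are given by $R_f$, and they have the signs of $\hat b$ and $\hat c$. This proves the claim. No auxiliary row outside $S_f$ has been admitted, and the last main row is still infeasible.

Now distinguish the last main row. The part of the tableau formed by the main rows, the objective and the columns of $u$ is a scaled instance of Lemma 7. Along its first $2^{q-2}$ pivots, the values of $u$, the parameter $\lambda$ and the reduced costs of the main slacks are $\eta$ times their unscaled values. They are thus at most $2^{-q}$.

In the tableau that starts this subproblem, all entries are at most $n^{O(1)}$. The other columns have reduced costs at least $\omega/2$, and the other basic variables have absolute value at least $1/2$. Along the pivots just described, these quantities change by at most $2^{-q}n^{O(1)}$, so none changes sign. By Lemma 3 and Step 3, the algorithm on the full problem makes the same $2^{q-2}$ pivots.

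By averaging, we can fix the perturbed objective, with every cost within $\omega/2$ of its noiseless value, so that this run still exists with probability $1-o(1)$. Then $c>0$ and $\gamma\ge1/n$. Dividing all rows by $n$ makes their means have norm at most one and replaces $\sigma$ by $\sigma/n$. Since $q=n^{\Omega(1)}$, the theorem follows. ∎

## 5. THE RANDOM TEST PROBLEMS

The experiments of (Dosios and Paparrizos, 1994) use dense problems in which the entries of $A$ and $b$ range over $(-500,500)$. The objective coefficients are reported to range over $(-1000,0)$. We read these as the entries $-c_l$ of the objective row, as dual feasibility requires, and we take all entries to be independent and uniform.

**COROLLARY 8.** Let the entries of $A$ and $b$ be uniform on $(-t,t)$ and those of $c$ uniform on $(0,t')$, all independent. Under every local rule, the expected number of pivots is at most $(m+n)^{C\log(\mu+1)}$.

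PROOF. Scale to $t=t'=1$; a local rule remains local under scaling. Put $N=m(n+1)$.

Consider the sum of a uniform variable on $[-1-1/N,\ 1+1/N]$ and an independent Gaussian of standard deviation $N^{-2}$. By Chebyshev's inequality, its density on $[-1,1]$ is at least

$$\frac{1-N^{-2}}{2(1+1/N)}=\frac{1-1/N}{2}.$$

Since $(1-1/N)^N\ge1/4$, the uniform density of $(A,b)$ is at most four times the joint density of $N$ such sums. Condition on their uniform parts and divide all rows by $2\sqrt{n+1}$. This gives an instance of the smoothed model with $1/\sigma=2N^2\sqrt{n+1}$.

Finally, $\Pr(\gamma\le x)\le n^4x^4$, so $\mathbb E\,\gamma^{-2}\le1+n^4$. Theorem 1 gives the result. ∎

For the square problems of those experiments the bound is $n^{O(\log n)}$. It is far above the iteration counts observed there, and it does not compare the algorithm with the dual simplex method. The logarithm in the exponent comes only from the number of stages in Part 2 of the proof of Theorem 4. We do not know whether it can be removed, even for independent identically distributed entries.
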